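# Tight Bounds on the VC Dimension of Unions from Finite Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest VC dimension, $g(k,m)$, of the unions of $k$ concepts from a class with $m$ members. Counting gives $g(k,m)\le k\log_2(em/k)$, while placing the concepts in $k$ separate universes achieves about $k\log_2(m/k)$. Frein, Lévêque and Sebő, extending a conjecture of Erdős for $k=2$, conjectured that separate universes are exactly optimal. We disprove their conjecture for every $k\ge100$ and show that the counting bound is the true answer: it is attained to within an additive $O(\log k)$ once $m$ exceeds a fixed power of $k$. The smallest family whose $k$-fold unions include every subset of an $n$-set has $(1/e+o(1))\,k\,2^{n/k}$ members whenever $k$ and $n/k$ tend to infinity. The same bounds give the VC dimension and the optimal mistake bound of monotone $k$-literal disjunctions. The case $k=2$ remains open.

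## 1 Introduction

For a concept class $C$, let $T_k(C)$ be the class of unions $A_1\cup\dots\cup A_k$ with each $A_i\in C$. We define $g(k,m)$ to be the largest VC dimension of $T_k(C)$ over all $C$ with at most $m$ concepts. Throughout, $\log$ has base 2.

Blumer et al. [3] bound the VC dimension of $T_k(C)$ by counting the labelings it can produce, and Reyzin [13] asked whether their bound can be matched. His baseline puts the concepts in separate universes, and he beats it by a factor of $\frac85$ with overlapping line segments. For classes of VC dimension $d$, Eisenstat and Angluin [6] then showed that the order $dk\log k$ is correct, and Csikós, Mustafa and Kupavskii [5] showed the same for half-spaces. These results hold up to constant factors. When we fix the number of concepts, there is an exact conjecture, and it says that overlapping never helps.

To state it, call a family a *$k$-base* of a set $X$ if every subset of $X$ is a union of at most $k$ of its members. Let $b(n,k)$ be the least size of a $k$-base of an $n$-set. A class needs one additional concept to produce the empty labeling, so
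$$g(k,m)\ge n\iff b(n,k)\le m-1. \tag{1}$$
Write $n=qk+r$ with $0\le r<k$. Splitting $X$ into $k$ nearly equal universes and taking all nonempty subsets of each gives
$$b(n,k)\le (k+r)2^q-k. \tag{2}$$
The right side lies between $k2^{n/k}-k$ and $2k2^{n/k}$.

Erdős conjectured that (2) is an equality for $k=2$ (see [7, 9]). Frein, Lévêque and Sebő [8] conjectured equality for all $n\ge k$; this is Conjecture 3 of [7]. They proved it for $n\le3k$. For the variant in which the unions must be disjoint, Ellis and Sudakov [7] proved equality when $k=2$ and $n$ is large, and when $k\ge3$ and $n$ is a sufficiently large multiple of $k$.

The counting bound is weaker than the conjecture by a factor of about $e$. It comes from the inequality
$$\Phi_k(m)=\sum_{i=0}^k\binom mi\le\Big(\frac{em}{k}\Big)^k\qquad(m\ge k) \tag{3}$$
of [3]. The same gap appears in Littlestone's work [12] on disjunctions of $k$ out of $m$ variables. There, separate universes give the lower bound $k\lfloor\log(m/k)\rfloor$ on the VC dimension.

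We close this gap, in favor of the counting bound. Let $c=10^{-7}$. All implied constants below are absolute.

**Theorem 1.**

*(a) If $k\ge100$ and $n\ge10^6k\log k$, then*
$$\frac ke\big(k^{1/2}\,2^n\big)^{1/k}\le b(n,k)\le\frac ke\big(k^{18}\,2^n\big)^{1/k}.$$
*In particular, $b(n,k)=\big(k/e+\Theta(\log k)\big)2^{n/k}$ in this range.*

*(b) For all $n\ge k\ge2$,*
$$\frac ke\,2^{n/k}\le b(n,k)\le\frac ke\,2^{n/k}\Big(1+O\Big(\frac{\log k}{k}+2^{-cn/k}\Big)\Big).$$

*(c) If $k\ge100$ and $n\ge10^7k$, then $b(n,k)\le0.85\,k\,2^{n/k}$. Hence the Frein–Lévêque–Sebő conjecture fails for all such $n$ and $k$.*

**Theorem 2.** *For all $m\ge k\ge2$,*
$$k\log\frac{em}{k}-O\Big(\log k+k\Big(\frac km\Big)^{c}\Big)\le g(k,m)\le k\log\frac{em}{k}.$$
*The same bounds hold for the VC dimension, and for the optimal mistake bound, of monotone disjunctions of at most $k$ out of $m$ variables.*

In Section 2 we give a random construction that works when $n$ is polynomial in $k$. In Section 3 we show where it falls short for larger $n$, and repair it at a cost independent of $n$. In Section 4 we deduce the theorems. We have not optimized the numerical constants.

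## 2 Lower Bounds on $g(k,m)$

By (1), a lower bound on $g(k,m)$ amounts to a small $k$-base. We write $t=n/k$, and begin with the separate universes argument, as in [12, 13].

**Proposition 1.** *The function $b(n,k)$ is nondecreasing in $n$, and $b(\sum_i n_i,\sum_i k_i)\le\sum_i b(n_i,k_i)$.*

*Proof.* Restricting a $k$-base to a subset of $X$ gives a $k$-base of that subset. For the second claim, place the bases on disjoint sets and take all of their members. □

We use two standard inequalities, both of which can be found in [2].

*Chernoff bounds.* If $B$ is binomial with mean $\mu$ and $a>0$, then $\Pr[B\ge\mu+a]\le e^{-a^2/(2\mu+2a)}$ and $\Pr[B\le\mu-a]\le e^{-a^2/(2\mu)}$.

*The Harris and Janson inequalities.* Choose the elements of a finite set independently, with arbitrary probabilities. Let $E_i$ be the event that all elements of a given subset $B_i$ are chosen. Put $\mu=\sum_i\Pr[E_i]$, and let $\Delta$ be the sum of $\Pr[E_i\cap E_j]$ over ordered pairs $i\ne j$ with $B_i\cap B_j\neq\emptyset$. Then
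$$\prod_i(1-\Pr[E_i])\le\Pr[\text{no }E_i\text{ occurs}]\le e^{-\mu+\Delta/2}.$$

Fix $k\ge2$ and put $\gamma=2^{1/k}-1$, so that $(\ln2)/k\le\gamma\le1/k$. Give each finite set $A$ the *weight* $w(A)=\gamma^{|A|}$. The subsets of a set $V$ have total weight $(1+\gamma)^{|V|}=2^{|V|/k}$. After normalization, these weights give the Bernoulli design from group testing [1], in which a union of $k$ independent sets contains each point with probability $\frac12$.

A *representation* of $S$ is an ordered tuple $\mathbf A=(A_1,\dots,A_k)$ with union $S$. Its weight is $w(\mathbf A)=\prod_iw(A_i)$. A representation assigns a nonempty subset of $[k]=\{1,\dots,k\}$ to each point of $S$. So for every $S$, the representations have total weight
$$\big((1+\gamma)^k-1\big)^{|S|}=1. \tag{4}$$

Let $S$ be nonempty and let $u=|S|/k$. We call a representation *regular* if every $A_i$ has at most $1.42u$ points, of which at least $0.66u$ lie in no other $A_j$. The entries of a regular representation are nonempty and distinct, and permuting them preserves regularity.

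The next proposition says that regular representations carry almost all the weight, and that any proper part of one is hard to complete.

**Proposition 2.** *Let $S$ be nonempty and let $\delta=2^{-|S|/(2000k)}$.*

*(a) The regular representations of $S$ have total weight at least $1-2k\delta$.*

*(b) Let $\mathbf A$ be a regular representation of $S$, and let $J\subseteq[k]$ have size $j$ with $1\le j\le k-1$. Then*
$$\sum_{\mathbf A'}\ \prod_{i\notin J}w(A_i')\le\delta^{\min(j,k-j)},$$
*where the sum is over all representations $\mathbf A'$ of $S$ with $A'_i=A_i$ for $i\in J$.*

*Proof.* (a) By (4), the weights form a probability distribution on representations. Under it the points of $S$ behave independently. A point lies in $A_i$ with probability
$$\gamma(1+\gamma)^{k-1}=2(1-2^{-1/k})\le 1.387/k,$$
and it lies in $A_i$ alone with probability $\gamma\ge0.693/k$. By the Chernoff bounds, each of the $2k$ conditions for regularity fails with probability at most $\exp(-0.033^2u/2.84)\le\delta$.

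(b) Let $\alpha=j/k$, and let $Z$ be the number of points of $S$ outside $\bigcup_{i\in J}A_i$. Each of these points must choose a nonempty subset of $[k]\setminus J$. Every other point of $S$ may choose any subset of $[k]\setminus J$. So the sum equals
$$(2^{1-\alpha}-1)^Z\,(2^{1-\alpha})^{|S|-Z}=2^{(1-\alpha)|S|-Z\psi(\alpha)},\qquad\text{where }\psi(\alpha)=-\log(1-2^{\alpha-1}).$$

Suppose $\alpha\le\frac25$. Since $2^\alpha+2^{-\alpha}\ge2$, we have $\psi(\alpha)\ge1+\alpha$. The upper bound on the sizes $|A_i|$ gives $Z\ge(1-1.42\alpha)|S|$. The exponent is therefore at most
$$-\alpha(0.58-1.42\alpha)|S|\le-0.012\,ju.$$

Suppose $\alpha>\frac25$. Then $\psi(\alpha)\ge\psi(\frac25)>1.55$. Counting the points that lie in just one $A_i$ with $i\notin J$ gives $Z\ge0.66(1-\alpha)|S|$. The exponent is therefore at most $-0.023(k-j)u$.

In both cases the exponent is at most $-\min(j,k-j)\,u/2000$. □

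To sum over the choices of $J$, we will use that for $0\le x\le1/(2k)$,
$$\sum_{j=1}^{k-1}\binom kj x^{\min(j,k-j)}\le2\sum_{i\ge1}(kx)^i\le4kx. \tag{5}$$

For $0<\lambda\le k$, let $\mathcal R(V,\lambda)$ be the random class that contains each nonempty $A\subseteq V$ independently with probability $\lambda w(A)$. This probability is at most $k\gamma\le1$. The size of the class has mean and variance at most $M=\lambda2^{|V|/k}$, so Chebyshev's inequality gives
$$\Pr\big[\,|\mathcal R(V,\lambda)|>(1+\eta)M\,\big]\le\frac1{\eta^2M}. \tag{6}$$

We also recall that $\sqrt{2\pi k}\,(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$.

**Proposition 3.** *If $k\ge99$ and $10^6k\log k\le n\le k^{10}$, then $b(n,k)\le(8n\,k!\,2^n)^{1/k}$.*

*Proof.* Let $|X|=n$ and $\lambda=(4n\,k!)^{1/k}$. Since $4ek^{10.5}\le e^k$, we have $k/e\le\lambda\le k$. Let $\mathcal R=\mathcal R(X,\lambda)$.

*Large sets.* Fix $S\subseteq X$ with $|S|\ge n/16$. In Proposition 2 we then have $\delta\le k^{-31}$. We apply Janson's inequality to the families $\{A_1,\dots,A_k\}$ given by regular representations of $S$. Each family comes from $k!$ representations, so
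$$\mu\ge\frac{\lambda^k}{k!}(1-2k\delta)\ge2n.$$

To bound $\Delta$, fix one family and the $j$ members that it shares with a second family. The other members of the second family can be ordered in $(k-j)!$ ways. Proposition 2(b) therefore gives
$$\Delta\le\mu\sum_{j=1}^{k-1}\binom kj\frac{\lambda^{k-j}}{(k-j)!}\,\delta^{\min(j,k-j)}.$$
The factor $\lambda^{k-j}/(k-j)!$ is at most $k^{k-j}$. It is also at most $4n(k/\lambda)^j\le4ne^j$. So it is at most $4nk^{\min(j,k-j)}$, and (5) with $x=k\delta$ gives $\Delta\le16nk^2\delta\mu\le\mu$.

Thus $S$ fails to be a union of $k$ members of $\mathcal R$ with probability at most $e^{-\mu/2}\le e^{-n}$. There are at most $2^n$ choices of $S$. Together with (6), this shows that some outcome $\mathcal R$ represents all large sets and has at most $(1+k^{-2})\lambda2^t$ members.

*Small sets.* Split $X$ into $\lfloor k/2\rfloor$ parts of size at most $3t$. Let $v=\lceil t/8\rceil$, and add to $\mathcal R$ every set of at most $v$ points that lies within one part. A set with fewer than $n/16$ points is a union of at most $k/2+n/(16v)\le k$ added sets. By (3), the number of added sets is at most
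$$k(24e)^{t/8+1}\le66k\,2^{0.76t}\le k^{-2}\lambda2^t.$$

We obtain a $k$-base of size at most $(1+2k^{-2})\lambda2^t\le2^{1/k}\lambda2^t$. □

This already contradicts the conjecture, but only for finitely many $n$ for each $k$.

## 3 Limitations of Random Classes, and a Repair

Suppose $k$ and $\lambda\le k/2$ are fixed and $n$ grows. For any nonempty $S$, the expected number of subfamilies of $\mathcal R(X,\lambda)$ with at most $k$ members and union $S$ is at most $\sum_{j\le k}\lambda^j/j!\le e^\lambda$. By the Harris inequality, $S$ is missed with probability at least $\exp(-2e^\lambda)$. So the expected fraction of missed labelings stays bounded away from zero.

A similar difficulty arises for covering codes of fixed radius. Cooper, Ellis and Kahng [4] and Krivelevich, Sudakov and Vu [10] overcome it by patching a random partial cover, and we borrow that idea. For unions, we have a cheap patch when a missed labeling can be recognized from at most $n/k$ of its points, since a single concept can then be responsible for all of those points.

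We therefore split most of $X$ into $k$ blocks and arrange that every failure is caused by a single block. To make failures rare, each block must offer many representations. Paying for this surplus in all $k$ blocks would lose much more than we gain. Instead, we use the surplus to thin out the choices for the last of the $k$ concepts.

In this section $k\ge100$, and
$$\beta=\frac1k\Big(1-\frac5k\Big),\qquad\text{so that}\qquad \beta^{-k}\le170\,k^k.$$

**Proposition 4.** *Let $S\subseteq V$, and suppose $\delta=2^{-|S|/(2000k)}\le k^{-3}$. Let $\mathcal G_1,\dots,\mathcal G_{k-1}$ be copies of $\mathcal R(V,1)$ and let $\mathcal F_1,\dots,\mathcal F_H$ be copies of $\mathcal R(V,1/k)$, all independent. Call $h\in[H]$ successful if $S$ has a representation with $A_i\in\mathcal G_i$ for $i<k$ and $A_k\in\mathcal F_h$. Then*
$$\Pr[\text{fewer than }\beta H\text{ indices are successful}]\le8k^3\delta+e^{-H/(2k^3)}.$$

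*Proof.* For a regular representation $\mathbf A$ of $S$, let $I(\mathbf A)$ be the indicator that $A_i\in\mathcal G_i$ for all $i<k$. Let $N(A)$ be the sum of $I(\mathbf A)$ over the regular representations with last entry $A$. Define
$$Q=\sum_{A:\,N(A)\ge1}w(A),\qquad Y=\sum_Aw(A)N(A),\qquad Y'=\sum_Aw(A)N(A)(N(A)-1).$$
Then $Q\ge Y-Y'$. By Proposition 2(a), $\mathbb EY\ge1-2k\delta\ge1-1/k$.

We first bound the variance of $Y$. Given $\mathbf A$ and $\mathbf A'$, let $J$ be the set of positions $i<k$ at which they agree. If $J$ is empty, their indicators are independent. Otherwise, the pair contributes at most
$$w(A_k)\,w(A'_k)\,\mathbb E[I(\mathbf A)I(\mathbf A')]=w(\mathbf A)\prod_{i\in[k]\setminus J}w(A_i').$$
We sum over $\mathbf A'$ by Proposition 2(b), over $J$ by (5), and over $\mathbf A$ by (4). This gives $\operatorname{Var}Y\le4k\delta$.

Next, $Y'$ is a sum over ordered pairs of distinct regular representations with the same last entry. Now let $J$ be the set of all positions at which such a pair agrees. It is a nonempty proper subset of $[k]$, and the pair contributes $w(\mathbf A)\prod_{i\notin J}w(A'_i)$ to $\mathbb EY'$. The same summation gives $\mathbb EY'\le4k\delta$.

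By the inequalities of Chebyshev and Markov, we have $Y\ge1-2/k$ and $Y'\le1/k$, except with probability at most $4k^3\delta+4k^2\delta\le8k^3\delta$. Fix classes $\mathcal G_i$ for which both hold, so that $Q\ge1-3/k$.

The indices $h$ are now successful independently, each with probability at least
$$1-e^{-Q/k}\ge\frac1k\Big(1-\frac4k\Big)=\beta+\frac1{k^2}.$$
Since $\beta+k^{-2}\le 1/k$, the Chernoff bound shows that fewer than $\beta H$ succeed with probability at most $e^{-H/(2k^3)}$. □

We also need the standard probabilistic hitting set for combinatorial rectangles (see [11]). Its size is small because the number of rectangles does not depend on $n$.

**Proposition 5.** *For every positive integer $H$ there is a set $R\subseteq[H]^k$ with $|R|\le170\,k^{k+1}H$ that meets every product $\Sigma_1\times\dots\times\Sigma_k$ with $\Sigma_i\subseteq[H]$ and $|\Sigma_i|\ge\beta H$ for all $i$.*

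*Proof.* Choose $\lfloor kH\beta^{-k}\rfloor$ points independently and uniformly. A given product has density at least $\beta^k$, so it is missed with probability at most $e^{1-kH}$. There are at most $2^{kH}$ products, and $2^{kH}e^{1-kH}<1$. □

**Proposition 6.** *If $k\ge100$ and $n>k^{10}$, then $b(n,k)\le\frac ke(k^{18}2^n)^{1/k}$.*

*Proof.* Put $H=4k^8$ and $z=\lceil\log(700k^9)\rceil$. Partition the $n$-set $X$ into:

- a *head* $V_0$ of size $(k-1)k^4$;
- a *free part* $V_*$ of size $k^4-z$;
- *blocks* $V_1,\dots,V_k$, whose sizes $\ell_i$ differ by at most one and sum to $L=n-k^5+z$.

Note that $k^9/2\le\ell_i\le t$. We write
$$\tau=k^4+\frac Lk=\frac{n+z}{k}.$$

*The head.* Apply Proposition 3 with $k-1$ in place of $k$. Since $(k-1)!\le\sqrt k\,(k/e)^{k-1}$, it gives a $(k-1)$-base of $V_0$ of size at most
$$\frac ke\,(8k^{5.5})^{1/(k-1)}\,2^{k^4}\le\frac ke\,k^{6/(k-1)}\,2^{k^4}.$$
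List its members, followed by $k-1$ copies of the empty set, as $D_1,\dots,D_K$. Then
$$K\le\frac ke\,k^{6.1/k}\,2^{k^4}.$$
For each $S_0\subseteq V_0$, fix a list of $k-1$ distinct indices $a_1,\dots,a_{k-1}$ with $D_{a_1}\cup\dots\cup D_{a_{k-1}}=S_0$. We call these the *chosen lists*. There are at most $2^{k^5}$ of them.

*The blocks.* For $i\in[k]$, $a\in[K]$ and $h\in[H]$, take copies $\mathcal G_{i,a}$ of $\mathcal R(V_i,1)$ and $\mathcal F_{i,h}$ of $\mathcal R(V_i,1/k)$, all independent. Call $S_i\subseteq V_i$ *exceptional* if either of the following holds:

- $|S_i|<\ell_i/16$;
- for some chosen list $a_1,\dots,a_{k-1}$, fewer than $\beta H$ indices are successful for $S_i$ with respect to $\mathcal G_{i,a_1},\dots,\mathcal G_{i,a_{k-1}}$ and $\mathcal F_{i,1},\dots,\mathcal F_{i,H}$.

By the Chernoff bound, the first condition holds for at most a $2^{-k^5}$ fraction of the subsets of $V_i$. For any other subset, the value of $\delta$ in Proposition 4 is at most $2^{-k^8/64000}\le2^{-15k^5}$. Such a subset is therefore exceptional with probability at most
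$$2^{k^5}\big(8k^3\,2^{-15k^5}+e^{-2k^5}\big)\le2^{-k^5}.$$
By Markov's inequality, the following holds with probability at least $\frac34$.

(i) In every block, at most a $2^{-k^4}$ fraction of the subsets are exceptional.

Now apply (6) with $\eta=k^{-3}$ to each of the $k(K+H)$ random classes. Since $\ell_i/k\ge k^8/2$, the failure probabilities sum to at most $k^8(K+H)2^{-k^8/2}<\frac14$. So the following also holds with probability at least $\frac34$.

(ii) For all $i,a,h$, we have $|\mathcal G_{i,a}|\le(1+k^{-3})2^{\ell_i/k}$ and $|\mathcal F_{i,h}|\le(1+k^{-3})2^{\ell_i/k}/k$.

Fix an outcome satisfying (i) and (ii), and take $R$ from Proposition 5.

*The class.* Our class has three kinds of concepts.

1. *Ordinary concepts* are the sets $D_a\cup A_1\cup\dots\cup A_k$ with $a\in[K]$ and $A_i\in\mathcal G_{i,a}$ for all $i$.

2. *Closing concepts* are the sets $P\cup A_1\cup\dots\cup A_k$ with $P\subseteq V_*$ and $A_i\in\mathcal F_{i,h_i}$ for all $i$, for some $(h_1,\dots,h_k)\in R$.

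3. *Patches* are defined for each block $V_i$ as follows. Choose $k-1$ disjoint subsets of $X\setminus V_i$, each of size $\lfloor t-3\log k\rfloor$. This is possible because $\ell_i\le t$. Let $W_i\supseteq V_i$ be the rest of $X$. The patches for $V_i$ are all subsets of each of the $k-1$ chosen sets, together with all subsets of $W_i$ whose intersection with $V_i$ is exceptional.

*The class is a $k$-base.* Let $S\subseteq X$, and write $S_i=S\cap V_i$. If $S_i$ is exceptional for some $i\in[k]$, then $S$ is a union of $k$ patches for $V_i$.

Otherwise, let $a_1,\dots,a_{k-1}$ be the chosen list for $S_0$. Let $\Sigma_i$ be the set of indices that are successful for $S_i$ with this list. Each $\Sigma_i$ has at least $\beta H$ elements, so some $(h_1,\dots,h_k)\in R$ lies in $\Sigma_1\times\dots\times\Sigma_k$. For every $i\in[k]$ we can then write
$$S_i=A_{i,1}\cup\dots\cup A_{i,k},\qquad A_{i,j}\in\mathcal G_{i,a_j}\ \ (j<k),\qquad A_{i,k}\in\mathcal F_{i,h_i}.$$
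Hence $S$ is the union of the $k-1$ ordinary concepts $D_{a_j}\cup\bigcup_iA_{i,j}$ and the closing concept $(S\cap V_*)\cup\bigcup_iA_{i,k}$.

*The size of the class.* We use (ii) and the bound $(1+k^{-3})^k\le e^{1/k^2}$. The number of ordinary concepts is at most
$$Ke^{1/k^2}2^{L/k}\le e^{1/k^2}\,\frac ke\,k^{6.1/k}\,2^\tau.$$
The number of closing concepts is at most
$$2^{k^4-z}\,|R|\,e^{1/k^2}k^{-k}\,2^{L/k}\le680\,k^9e^{1/k^2}\,2^{\tau-z}\le2^\tau.$$
We have $|W_i|\le t+(k-1)(3\log k+1)\le t+k^2$. So by (i), the number of patches is at most
$$k\big(k\cdot k^{-3}2^t+2^{t+k^2-k^4}\big)\le2^t\le2^\tau.$$

Adding these three bounds, and using $2^z\le1400k^9$ and $k\ge100$, we get
$$b(n,k)\le\frac ke\,k^{6.1/k}\,e^{1/k^2}\Big(1+\frac{2e}k\Big)2^\tau\le\frac ke\big(k^{6.1}\cdot e^{5.5}\cdot1400k^9\cdot2^n\big)^{1/k}\le\frac ke\big(k^{18}2^n\big)^{1/k}.$$
□

## 4 Matching the Counting Bound

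*Proof of Theorem 1.* (a) For $n\le k^{10}$, the upper bound follows from Proposition 3, because $8n\,k!\le8ek^{10.5}(k/e)^k\le k^{18}(k/e)^k$. For $n>k^{10}$ it is Proposition 6.

For the lower bound, let $b=b(n,k)$ and $B=\frac ke(k^{1/2}2^n)^{1/k}$. Counting unions gives
$$2^n\le\binom{b+k}{k}\le\frac{(b+k)^k}{k!}.$$
Hence $b+k\ge(2\pi)^{1/(2k)}B\ge B+0.9B/k$. Since $0.9B/k\ge2^t/4\ge k$, we get $b\ge B$.

For (b) and (c) we use separate universes, each holding a base from part (a). Let $\kappa$ be an integer with $100\le\kappa\le k$ and $t\ge10^6\log(2\kappa)$. Write $k=\sum_ik_i$ with $\kappa\le k_i<2\kappa$, and put $n_i=\lceil tk_i\rceil$. Part (a) applies to each pair $(n_i,k_i)$. The function $(2x^{18})^{1/x}$ is decreasing for $x\ge100$, so Proposition 1 gives
$$b(n,k)\le\sum_i\frac{k_i}e\,(2k_i^{18})^{1/k_i}\,2^t\le\frac ke\,(2\kappa^{18})^{1/\kappa}\,2^t. \tag{7}$$

(b) A base contains all singletons, so $b(n,k)\ge n\ge k$. The lower bound then follows from $2^n\le\Phi_k(b(n,k))$ and (3).

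For the upper bound, take $\kappa=\min(k,\lfloor2^{t/10^6-1}\rfloor)$. If $\kappa\ge100$, then (7) applies, and
$$(2\kappa^{18})^{1/\kappa}=1+O\Big(\frac{\log\kappa}\kappa\Big)=1+O\Big(\frac{\log k}k+2^{-ct}\Big).$$
If $\kappa<100$, then $k$ or $t$ is bounded by an absolute constant, and (2) suffices.

(c) Take $\kappa=100$ in (7), and note that $(2\cdot100^{18})^{1/100}/e<0.85$. The conjectured value is at least $k2^t-k$, which exceeds $0.85\,k2^t$. □

*Proof of Theorem 2.* If $|C|\le m$, then $|T_k(C)|\le\Phi_k(m)$, so (3) gives the upper bound.

For the lower bound, let $n=g(k,m)+1$. By (1), $b(n,k)\ge m$. This forces $n\ge k$, since otherwise the singletons would form a $k$-base with fewer than $m$ members. By (2) we have $m\le2k2^t$, so $2^{-t}\le2k/m$. Theorem 1(b) now gives
$$m\le\frac ke\,2^{n/k}\Big(1+O\Big(\frac{\log k}k+\Big(\frac km\Big)^c\Big)\Big).$$
Taking logarithms and multiplying by $k$ proves the bound.

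Finally, let $C=\{A_1,\dots,A_m\}$, and map each point to the vector in $\{0,1\}^m$ that records which concepts contain it. Unions of $k$ concepts become monotone disjunctions of at most $k$ variables. So these disjunctions have VC dimension at least $g(k,m)$. Littlestone [12] showed that the optimal deterministic mistake bound of a finite class lies between its VC dimension and the logarithm of its size. Here the size is $\Phi_k(m)$, and (3) finishes the proof. □

## 5 Discussion

For classes of a given size, counting predicts the largest VC dimension of $T_k(C)$ almost exactly. The error is $o(k)$ whenever $k$ and $m/k$ tend to infinity, and it is $O(\log k)$ when $m\ge k^{1+1/c}$, however large $m$ is. In the latter range, the halving algorithm learns monotone $k$-literal disjunctions with only $O(\log k)$ more mistakes than the best possible algorithm in the worst case.

The gain depends on overlap. When $n$ is a sufficiently large multiple of $k$, disjoint unions require $k2^{n/k}-k$ sets [7]. By Theorem 1, allowing overlap saves a factor that tends to $e$ as $k$ grows, and no greater saving is possible.

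We have not decided the conjecture for $2\le k<100$. The threshold 100 can probably be lowered. However, our construction uses polynomially many representations per labeling, while beating separate universes requires fewer than about $k^k/k!$. For $k=2$ this quantity is only 2, so Erdős's original conjecture seems to need a different idea. It also remains to find the right power of $k$ in Theorem 1(a), between $\frac12$ and 18, and to give an explicit construction.
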